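# How Many Flats Can the Multilinear SVD Separate? Thresholds, Obstructions and Tensor Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order spectral clustering groups points on lines, circles or subspaces using the multilinear SVD of a tensor that records how well each $m$-tuple fits the model. Tuples from different clusters may fit by accident, and such accidents multiply with the number of clusters. We determine how many clusters the method withstands in the worst case. Consider $n$ points spread comparably over $r$-dimensional flats, with any $r+1$ points affinely independent. At the customary order $m=r+2$, the largest number of flats that the singular vectors always separate is, up to constants, $n^{1/2}$ for lines, $n^{1/2}/(\log n)^{1/4}$ for planes and circles, and $n^{2/(r+2)}$ for $r\ge3$. Order $2r+1$ raises this number to $n^{1/2}$ in every dimension, which is the scale at which the clusters cease to be identifiable. The guarantees need neither random sampling nor a condition on the angles between the flats.

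## Introduction

Geometric grouping is a principal application of clustering with multi-way affinities. Govindu (2005) proposed to store the goodness of fit of all $m$-tuples in a tensor, and to cluster the singular vectors of its flattening. Ghoshdastidar and Dukkipati (2015) arrived at an unnormalized form of this method through hypergraph partitioning. They bounded its error when the tensor is close to an ideal one, in which only tuples from a single cluster have positive affinity. For three random lines, they observed that the leading singular vectors indeed indicate the clusters.

However, the tensor need not be ideal even for noiseless data. Points from three different lines can be collinear, and on a pixel grid such triples are abundant. No bandwidth suppresses them, since they fit the model exactly. For how many lines, circles or planes, then, do the singular vectors still indicate the clusters? And does the answer depend on $m$?

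Existing analyses leave this open. Chen and Lerman (2009) and Arias-Castro, Chen, and Lerman (2011) give guarantees for randomly sampled points. Alaluusua et al. (2025) obtain nearly optimal noise thresholds for two lines. Planted models allow the number of clusters to grow, but assume independent hyperedges (Ghoshdastidar and Dukkipati 2014; 2017). The deterministic bounds of Chen and Lerman (2009) and Ghoshdastidar and Dukkipati (2015) take closeness to the ideal tensor as a hypothesis. Purkait et al. (2017) argue in favour of hyperedges larger than the minimal size. To our knowledge, no worst-case threshold for the number of clusters was known at any order.

In this paper, **(1)** we bound the effect of accidental fits using incidence geometry, and **(2)** we turn the bound into guarantees for the clustering. **(3)** We construct configurations in which two entire clusters disappear from the singular vectors, which shows that every entry of Table 1 is sharp. Finally, **(4)** we discuss column rejection and noise.

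| Model | $m=r+2$ | any fixed $m\ge 2r+1$ |
|---|---|---|
| Lines ($r=1$) | $n^{1/2}$ | $n^{1/2}$ |
| Planes, circles ($r=2$) | $n^{1/2}/(\log n)^{1/4}$ | $n^{1/2}$ |
| Flats of dimension $r\ge3$ | $n^{2/(r+2)}$ | $n^{1/2}$ |

Table 1: The largest number of clusters, up to constants, that the multilinear SVD always separates.

## Flats and affinity tensors

Fix $r\ge1$ and $m\ge r+2$. A *flat* is an $r$-dimensional affine subspace. All constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $r$ and $m$. We write $c$ for a sufficiently small constant, $A$ for a sufficiently large one, and $(t)_i=t(t-1)\cdots(t-i+1)$.

**Definition 1.** *Let $k\ge2$ and $s\ge m$. A $(k,s)$-configuration is a set $\mathcal V\subset\mathbb R^d$ of $n$ points, covered by distinct flats $F_1,\dots,F_k$, such that*

1. *any $r+1$ points of $\mathcal V$ are affinely independent, and*
2. *each cluster $C_j=\mathcal V\cap F_j$ has between $s$ and $3s$ points.*

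*Any other flat containing at least $m$ points of $\mathcal V$ is called spurious.*

For lines, the first condition only says that the points are distinct. Clusters may overlap, but two flats share at most $r$ points of $\mathcal V$. Hence a spurious flat has at most $rk$ points.

A generic projection to $\mathbb R^{r+1}$ preserves the affine dependence or independence of every set of at most $r+2$ points, so we may take $d=r+1$. Circle grouping, with lines counted as circles, is a special case with $r=2$. Indeed, lifting to the paraboloid turns circles into planes and leaves no three points collinear.

We set $\mathbf W_{i_1\dots i_m}=1$ if the $m$ points are distinct and lie on a common flat, and $0$ otherwise. This is the limit as $\kappa\to\infty$ of the usual affinity $e^{-\kappa f}$, where $f$ is the fitting error. We return to finite $\kappa$ later.

The following *grid* limits every algorithm. Take generic hyperplanes $F_1,\dots,F_q,F'_1,\dots,F'_q$ in $\mathbb R^{r+1}$, and successively choose one generic point in each $F_i\cap F'_j$. This intersection has dimension $r-1$ and contains no earlier point, so it is not contained in the affine hull of $r$ earlier points. Thus any $r+1$ points are independent. The result is a $(q,q)$-configuration in two ways, and clusters from different solutions share only one point. So the clusters need not be identifiable when $k=\sqrt n$.

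## Spectral algorithm and its threshold

We study the method of Ghoshdastidar and Dukkipati (2015). Like them, we assume that $k$-means attains its global optimum.

> **Algorithm 1** Grouping by multilinear SVD
>
> 1. Flatten $\mathbf W$ to $\widehat W\in\mathbb R^{n\times n^{m-1}}$, and put $G=\widehat W\widehat W^T$.
> 2. Collect orthonormal eigenvectors for the $k$ largest eigenvalues of $G$ in $U\in\mathbb R^{n\times k}$.
> 3. Label the points by applying $k$-means to their rows in $U$.

Let $Z\in\mathbb R^{n\times k}$ have the indicators $\mathbf 1_{C_j}$ as columns, and let $P$ be the orthogonal projector onto its range.

**Definition 2.** *The critical number of clusters is*
$$K(s)=\begin{cases}s^{m/r-1}&\text{if } m<2r,\\ s/(\log s)^{1/r}&\text{if } m=2r,\\ s&\text{if } m>2r.\end{cases}$$

**Theorem 3.**

*(a) If $k\le cK(s)$, then every $(k,s)$-configuration satisfies $\|UU^T-P\|_2\lesssim k/K(s)$.*

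*(b) Let $m=r+2$ or $m\ge2r+1$. For all large $s$ and all $k\ge AK(s)$, there is a $(k,s)$-configuration in which the rows of $U$ vanish on two entire clusters.*

In case (a), every flat can be recovered from $U$, as Proposition 6 will show. In case (b), $\|UU^T-P\|_2=1$, and any rule that gives equal rows equal labels merges two clusters. Solving $k\asymp K(s)$ with $n\asymp ks$ gives Table 1. For lines, planes and circles, the theorem covers every order.

## Perturbation analysis

Throughout this section, $\epsilon=k/K(s)\le c$. In particular $k\le cs$, so
$$Z^TZ\succeq(s-rk)I\succeq\tfrac s2I,\qquad \tfrac12ks\le n\le3ks,\qquad rk\lesssim\sqrt n.$$

A nonzero column of $\widehat W$ is indexed by $m-1$ distinct points that span a flat $F$. It equals the indicator $\mathbf 1_F$ with those points removed. Hence $G=\sum_FG_F$, summed over flats with $t\ge m$ points, where
$$G_F=(t-2)_{m-1}\mathbf 1_F\mathbf 1_F^T+(m-1)(t-2)_{m-2}\operatorname{diag}(\mathbf 1_F).\tag{1}$$
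We write $G=G_*+D+E$. Here $G_*$ and $D$ collect the first and second terms of (1) for $F_1,\dots,F_k$, and $E$ is the sum over spurious flats. All three matrices are positive semidefinite, and
$$G_*\succeq\Omega(s^m)P,\qquad \|D\|_2\lesssim ks^{m-2}\le\epsilon s^m.\tag{2}$$

Plain counting bounds the row sums of $E$ by $O(n^rk^{m-r})$. This reaches only $k\asymp n^{(m-r)/(2m-r)}$, which is $n^{2/5}$ for collinear triples and falls short of $\sqrt n$ at every order.

We use instead an extension of the theorem of Szemerédi and Trotter (1983), due in this form to Walsh (2020, Corollary 1.7). Given $l$ points and $p$ hyperplanes in $\mathbb R^{r+1}$, with any two points lying on $O(1)$ of the hyperplanes, the number of incidences is
$$O(p^\alpha l^\beta+p+l),\qquad \alpha=\tfrac{r+1}{2r+1},\quad\beta=\tfrac{2r}{2r+1}.\tag{3}$$
By duality, (3) bounds the incidences between any $p$ points of $\mathcal V$ and any $l$ flats.

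**Lemma 4.** *Let $0\le i\le r$ and $m\le t\le rk$. The number of flats that contain $i$ given points of $\mathcal V$, and at least $t$ points in all, is $O(n^{r+1-i}\,t^{-2(r-i)-1})$.*

*Proof.* Let $l$ be this number, and first take $i=0$. For bounded $t$, use $l\le n^{r+1}$. Otherwise, the last term in $tl\lesssim n^\alpha l^\beta+n+l$ can be dropped, giving $l\lesssim n^{r+1}t^{-2r-1}+n/t$. The first term dominates because $t\lesssim\sqrt n$.

For $0<i<r$, project from the given points. The flats become distinct hyperplanes of $\mathbb R^{r+1-i}$ with at least $t-i$ points each, and any $r+1-i$ projected points are independent. The same argument applies with $r-i$ in place of $r$. For $i=r$, the flats share no further points, so $l\le n/(t-r)$. □

For $t=m,2m,4m,\ldots\le rk$, let $\mathcal L_t$ be the set of spurious flats whose number of points lies in $[t,2t)$. Let $B_t$ be the $n\times|\mathcal L_t|$ incidence matrix, and $E_t=\sum_{F\in\mathcal L_t}G_F$. By (1),
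$$0\le E_t\le(2t)^{m-1}B_tB_t^T\quad\text{entrywise}.\tag{4}$$

**Proposition 5.** *We have $\|B_t\|_2^2\lesssim n^rt^{1-2r}$. Consequently,*
$$\|E\|_2\lesssim\Phi:=\begin{cases}n^r&\text{if } m<2r,\\ n^r\log k&\text{if } m=2r,\\ n^rk^{m-2r}&\text{if } m>2r.\end{cases}$$

*Proof.* We pass from counts to norms by a dyadic decomposition, a standard device (see Bilu and Linial 2006). Let $l=|\mathcal L_t|$, and let $\Delta$ be the largest number of flats of $\mathcal L_t$ through one point.

Take nonnegative unit vectors $u,w$ on points and flats, each sorted in decreasing order. Block $a$ of points consists of the ranks in $[2^a,2^{a+1})$, and blocks of flats are defined likewise. The sequences $\xi_a=2^{a/2}u_{2^a}$ and $\zeta_b=2^{b/2}w_{2^b}$ have squared norms at most $2$. If $I_{ab}$ counts the incidences between blocks $a$ and $b$, then
$$u^TB_tw\le\sum_{a,b}2^{-(a+b)/2}I_{ab}\,\xi_a\zeta_b.$$
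Combining (3) with $I_{ab}\le2^a\Delta$ and $I_{ab}\le2^{b+1}t$ gives
$$2^{-\frac{a+b}2}I_{ab}\lesssim2^{(\alpha-\frac12)a+(\beta-\frac12)b}+\min\{2^{\frac{b-a}2},\Delta2^{\frac{a-b}2}\}+\min\{2^{\frac{a-b}2},t2^{\frac{b-a}2}\}.$$
View the three terms as matrices indexed by $a,b$. The first has rank one, and its norm is $O(n^{\alpha-1/2}l^{\beta-1/2})$ since $\alpha,\beta>\frac12$. The row and column sums of the other two are geometric series, bounded by $O(\sqrt\Delta)$ and $O(\sqrt t)$. Thus
$$\|B_t\|_2^2\lesssim n^{2\alpha-1}l^{2\beta-1}+\Delta+t.$$
By Lemma 4 and $t\lesssim\sqrt n$, each term is $O(n^rt^{1-2r})$. Now (4) gives $\|E_t\|_2\lesssim n^rt^{m-2r}$, and we sum over $t$. □

The factor $t^{m-2r}$ explains the role of the order $2r$. Below it, the bound is dominated by the many spurious flats with few points. Above it, the richest spurious flats dominate.

*Proof of Theorem 3(a).* In all three cases, $\Phi\lesssim\epsilon^rs^m\le\epsilon s^m$. Write $GU=U\Lambda$. Since $G\succeq G_*$, (2) gives $\|\Lambda^{-1}\|_2\lesssim s^{-m}$. The matrix $Y=G_*U\Lambda^{-1}$ has its columns in the range of $P$, and
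$$U-Y=(D+E)U\Lambda^{-1},\qquad\|U-Y\|_2\lesssim\epsilon.\tag{5}$$
Both projectors have rank $k$, so $\|UU^T-P\|_2=\|(I-P)U\|_2\lesssim\epsilon$. □

We now turn to the labels. Assign each point to one cluster containing it, and call the resulting partition $C'_1,\dots,C'_k$. Besides $k$-means, we consider the polynomial-time rounding of Sinop (2016, Theorem 3.2 and Proposition 2.6). If $P'$ projects onto the indicators of a $k$-partition and $\|(I-P')U\|_2\le\eta$, this rounding returns $k$ disjoint sets, each within Jaccard distance $O(\eta)$ of a different part.

**Proposition 6.** *Let $\epsilon=k/K(s)\le c$.*

1. *Algorithm 1 misclusters $O(\epsilon n)$ points.*
2. *Sinop's rounding of $U$ returns sets $\widehat C_j$ with $|\widehat C_j\triangle C_j|\lesssim\sqrt\epsilon\,s$ for every $j$. In particular, $F_j$ is the only flat containing more than half of $\widehat C_j$.*
3. *If the clusters are disjoint, then Algorithm 1 misclusters $O(\epsilon^2s)$ points when $m>2r$, and none when $m<2r$.*

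*Proof.* We begin with an argument in the style of Rohe, Chatterjee, and Yu (2011). Suppose that $Y'$ has a constant row $\mu_j$ on each $C_j'$, and that $\|U-Y'\|_2\le\frac12$. Its singular values are at least $\frac12$, so the $\mu_j$ are at least $\delta=(6s)^{-1/2}$ apart.

The matrix $\widehat Y$ of $k$-means centroids satisfies $\|\widehat Y-Y'\|_F\le2\|U-Y'\|_F$. Call a point $x$ bad if the rows $\widehat Y_x$ and $Y'_x$ are at least $\delta/2$ apart. There are $b\lesssim s\|U-Y'\|_F^2$ bad points, and good points from different parts have different labels. At most $2b/s$ parts contain no good point, so at most that many have good points with several labels. Hence
$$\text{number of misclustered points}\lesssim s\|U-Y'\|_F^2.\tag{6}$$

*Parts 1 and 2.* Write $Y=ZM$, where $\|M\|_2\lesssim s^{-1/2}$. Let $Z'$ be the indicator matrix of the partition, and put $Y'=Z'M$. The row sums of $(Z-Z')^T(Z-Z')$ are at most $2rk$. Therefore
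$$\|U-Y'\|_2\lesssim\epsilon+\sqrt{k/s}\lesssim\sqrt\epsilon.$$
Part 1 follows from (6), since $\|U-Y'\|_F^2\lesssim k\epsilon$. Part 2 follows from Sinop's theorem and $|C_j\setminus C_j'|\le rk$.

*Part 3, $m>2r$.* Let $H$ be $Z$ with normalized columns, and let $Q=I-UU^T$. Disjointness gives $(G_*+D)H=H\Lambda_*$, where $\Lambda_*$ is diagonal with entries $\Omega(s^m)$. Thus
$$QH\Lambda_*=(QG)(QH)-QEH.$$
As $G_*$ has rank $k$, we have $\|QG\|_2\le\|D+E\|_2\lesssim\epsilon s^m$. It follows that
$$\|U-PU\|_F=\|QH\|_F\lesssim s^{-m}\|EH\|_F.$$
A spurious flat meets each cluster in at most $r$ points, so $\|B_t^TH\|_F^2\le2rt|\mathcal L_t|/s$. By (4), Lemma 4 and Proposition 5,
$$\|EH\|_F\lesssim\sum_tt^{m-1}\|B_t\|_2\|B_t^TH\|_F\lesssim n^r\sqrt k\sum_tt^{m-2r-1/2}\lesssim\Phi.$$
Now apply (6) with $Y'=PU$.

*Part 3, $m<2r$.* Here $r\ge3$. By Lemma 4, the off-diagonal entries in a row of $E_t$ are $O(n^{r-1}t^{m-2r+2})$, and their sum is $O(n^rt^{m-2r+1})$. So their Euclidean norm is $O(n^r\sqrt{t/n})$. Summing over $t$, the off-diagonal part of each row of $E$ has norm $O(\Phi/\sqrt s)$. Then (5) gives
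$$\|U_x-Y_x\|\lesssim\epsilon\|U_x\|+\epsilon/\sqrt s.$$
The rows of $Y$ are constant on clusters, so $\|Y_x\|\le2/\sqrt s$. Taking $Y'=Y$, we conclude that every row of $U$ is within $\rho=\delta/16$ of its $\mu_j$.

Call cluster $j$ covered if some centroid is within $\delta/4$ of $\mu_j$. Its points are then assigned to centroids within $\delta/4+2\rho<\delta/2$ of $\mu_j$, so different covered clusters use different labels. If $b$ clusters are uncovered, then at most $b$ covered clusters use several labels.

Compare the $k$-means cost with that of the true partition, in which each cluster costs at most $3s\rho^2$. An uncovered cluster costs at least $9s\rho^2$, a loss of at least $6s\rho^2$. A covered cluster gains at most $3s\rho^2$ if it uses several labels, and nothing otherwise. Optimality forces $b=0$, and the partition is exact. □

## Obstructions and the choice of order

The next result shows that the loss at low orders is real. In cases 2 and 3, a single point lying on many spurious flats displaces a cluster from the leading singular vectors.

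**Proposition 7.** *Let $s$ be large. In each of the following cases, there is a $(k,s)$-configuration in which the rows of $U$ vanish on two clusters:*

1. *$k\ge As$;*
2. *$r=2$, $m=4$ and $k\ge As/\sqrt{\log s}$;*
3. *$h=m-r-1$ satisfies $h^2<r-1$, and $k\ge As^{m/\nu-1}$, where $\nu=r-\binom h2$.*

*The clusters are disjoint in cases 1 and 3. Case 2 can be realized by circles in the plane.*

Theorem 3(b) follows from case 1 when $m\ge2r+1$, from case 2 when $(r,m)=(2,4)$, and from case 3 with $h=1$ when $r\ge3$ and $m=r+2$.

*Proof.* Call a configuration with $q$ clusters, each of size $2s$ or $2s+1$, *overloaded* if its matrix $G$ has $q+1$ eigenvalues above $s^m$. One such configuration proves the claim for all $k\ge2q+2$, as follows.

Take two copies of it, two single flats with $s$ generic points each, and $k-2q-2$ single flats with $2s$ generic points each. Place these pieces in independent affine subspaces. Every minimal affinely dependent set then lies in one piece, so $G$ is block diagonal. By (1), a single flat with $t$ points has largest eigenvalue $(t-1)_{m-1}(t-m+1)$. This is below $s^m$ for $t=s$ and above it for $t=2s$. So $G$ has at least $k$ eigenvalues above $s^m$, and their eigenvectors vanish on the two small clusters.

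For circles, we instead apply a generic similarity to each piece. A mixed quadruple has a piece contributing one or two points, which a similarity can move anywhere. Hence no mixed quadruple is cocircular.

*A criterion for overloading.* In our constructions the clusters are disjoint or $q=o(s)$. In either case,
$$G_*\succeq(1-o(1))(2s)^mP\succeq4s^mP.$$
It suffices to find a vector $v$ with
$$E\succeq vv^T,\qquad\|v\|^2\ge4s^m,\qquad\|Pv\|\le\tfrac12\|v\|.\tag{7}$$
Indeed, $G\succeq4s^m(P+vv^T/\|v\|^2)$, and the matrix in parentheses has $q+1$ eigenvalues of size at least $\frac12$.

When $q=o(s)$, it is enough that some point $x$ belongs to at least $4s^m$ of the $m$-sets lying on spurious flats. Then $E_{xx}\ge4s^m$, and $v=Ee_x/\sqrt{E_{xx}}$ meets the first two conditions of (7). Each spurious flat meets a cluster in at most $r$ points, and $(G_F)_{yx}\le(G_F)_{xx}$. So every entry of $Z^Tv$ is at most $r\sqrt{E_{xx}}$, and
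$$\|Pv\|^2\le\frac{qr^2E_{xx}}{2s-rq}=o(\|v\|^2).$$

*Case 1.* Use the grid with $q=2s$, and take $v=\sqrt{(2s-2)_{m-1}}\,\mathbf 1_{F'_1}$. Then $\|Pv\|^2=\|v\|^2/(2s)$, and (7) holds. For circles, an inverted square lattice serves as the grid.

*Case 2.* Let $q=\lceil A's/\sqrt{\log s}\rceil$, with $A'$ a large constant. Consider the lattice $\{1,\dots,q\}\times\{1,\dots,2s\}$, and a point $x$ on no line through two lattice points. Invert the lattice about $x$, and add $x$ itself. The columns become $q$ circles through $x$, with $2s+1$ points each. Every non-vertical collinear triple becomes, together with $x$, a quadruple on a spurious circle.

We count the triples $p,\ p+a(u,w),\ p+b(u,w)$ with
$$p\in[1,q/2]\times[1,s],\quad 1\le u\le q/4,\quad 1\le w\le 2su/q,\quad\gcd(u,w)=1,\quad1\le a<b\le q/(2u).$$
They are distinct and lie in the lattice. With $\varphi$ denoting Euler's function, their number is
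$$\gtrsim qs\sum_{u\le q/4}\frac{\varphi(u)s}{q}\Big(\frac qu\Big)^2\gtrsim q^2s^2\log q.$$
This exceeds $4s^4$ when $A'$ is large.

*Case 3.* We combine the pigeonhole argument for the Prouhet–Tarry–Escott problem with a lifting. For $h=1$, the underlying curve is of the kind used in orchard problems (Burr, Grünbaum, and Sloane 1974; Lin and Swanepoel 2020).

The assumption $h^2<r-1$ is equivalent to $m<2\nu$. Hence $q_0=\lceil A's^{m/\nu-1}\rceil$ is $o(s)$. Put $N=2sq_0$. For each $(m-1)$-set $T\subset\{1,\dots,N\}$, the polynomial $\prod_{\theta\in T}(X-\theta)$ has degree $r+h$. Its terms of degree at least $r$ have only $O(N^{h(h+1)/2})$ possible values. So $\Omega(N^\nu)$ sets $T$, and hence at least $4s^m$, share the same sum $g(X)$ of these terms. Define
$$\psi(\theta)=(1,\theta,\dots,\theta^{r-1},g(\theta))\in\mathbb R^{r+1}.$$
For each of these sets $T$, the vectors $\psi(\theta)$, $\theta\in T$, lie in a hyperplane through the origin. Any $r$ of the vectors $\psi(1),\dots,\psi(N)$ are linearly independent.

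The derivative $g^{(r)}$ has degree $h$. Cut $\{1,\dots,N\}$ into at most $q_0+h$ runs of at most $2s$ consecutive integers, with no root of $g^{(r)}$ strictly between the ends of a run. By Rolle's theorem, any $r+1$ vectors from one run are linearly independent. Choose a generic vector $a_i$ for run $i$, and set
$$F_i=\{y:\langle a_i,y\rangle=1\},\qquad y_\theta=\psi(\theta)/\langle a_i,\psi(\theta)\rangle\quad\text{for }\theta\text{ in run }i.$$

We check that any $r+1$ points among the $y_\theta$ and $x=0$ are affinely independent. This is clear if they include $x$, or if their vectors $\psi(\theta)$ are linearly independent. Otherwise, there is a relation $\sum\lambda_\theta\psi(\theta)=0$, unique up to scale, with all $\lambda_\theta\ne0$. It involves at least two runs. Affine dependence would require
$$\sum_i\Big\langle a_i,\sum_{\theta\text{ in run }i}\lambda_\theta\psi(\theta)\Big\rangle=0.$$
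Each nonempty inner sum has at most $r$ terms and is therefore nonzero. So generic $a_i$ exclude this equation.

Finally, add a generic hyperplane $F_0$ through $x$, and fill each $F_i$ with generic points until it has $2s$. The clusters are disjoint. Each of our sets $T$ gives an $m$-set $\{x\}\cup\{y_\theta:\theta\in T\}$ on a spurious flat, so the configuration is overloaded. □

Thus the least order that reaches the identifiability scale $\sqrt n$ is $3$ for lines and $5$ for planes and circles. In general, it lies between $r+1+\sqrt{r-1}$ and $2r+1$. In particular, no fixed number of extra points per hyperedge suffices in all dimensions.

## Rejection and noise

### Rejecting columns

The sampled algorithm of Ghoshdastidar and Dukkipati (2015) rejects columns of norm below a threshold $\tau$, in order to avoid uninformative samples. This step matters even when every column is available.

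A column from a flat with $t$ points has squared norm $t-m+1$. When $k\le cs$, the true flats are exactly those with at least $s$ points, so the choice $\tau^2=s-m+1$ removes exactly $E$. The argument for (5) then gives $\|UU^T-P\|_2\lesssim k/s^2$ at every order. Hence, given $s$, rejection attains the scale $\sqrt n$. For $r\ge2$ and $m=r+2$, it succeeds on configurations where the full SVD fails.

### Noisy points

Let $f$ be the root mean square distance of $m$ distinct points from their best fitting flat, and let $\gamma$ be its least positive value on $\mathcal V$. Fix $0<\eta\le c$, and put $\kappa=(2/\gamma)\log(k^{m/2}/\eta)$. Move every point by at most $\eta/\kappa\le\gamma/2$, and let $\mathbf W'$ hold the affinities $e^{-\kappa f}$ of distinct moved points.

Since $f$ changes by at most $\eta/\kappa$, we have $|\mathbf W'-\mathbf W|\le\eta\mathbf W+\eta k^{-m/2}$ entrywise. For $k\le cK(s)$, the flattening therefore changes by $O(\eta s^{m/2})$ in norm, and $G$ by $O(\eta s^m)$. So Theorem 3(a), and the error bounds in parts 1 and 2 of Proposition 6, hold with $\epsilon+\eta$ in place of $\epsilon$. The permitted noise depends on the margin $\gamma$, which can be small.

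## Conclusion

In this paper, we determined up to constants how many flats the multilinear SVD always separates, at the customary order $r+2$ and at every order above $2r$. Collinear triples are optimal for lines. Quadruples lose a factor $(\log n)^{1/4}$ for planes and circles, and the customary order loses a power of $n$ in higher dimensions. Raising the order to $2r+1$ removes the loss.

Three questions remain open. For $r\ge3$ and $r+2<m\le2r$, our bounds do not match. When $m=2r$ or the clusters overlap, we recover every flat through Sinop's rounding, and prove only a small error fraction for $k$-means. Lastly, our obstructions lose two clusters, so the threshold for labelling merely most of the points correctly may be higher when $m\le2r$.
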